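\documentclass[aps,pra,onecolumn]{revtex4}
\usepackage{amsmath,amssymb}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\C}{{\cal C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\head}[1]{\par\medskip\noindent{\bf #1}}
\newcommand{\pf}{\par\noindent{\it Proof.} }

\begin{document}

\title{A cube-root law for classical simulations of quantum communication
processes with finitely many measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A sender prepares $n$ qubits, and a receiver performs on them one of $M$ given
measurements with $k$ outcomes. We ask how large the cost of an exact classical
simulation can be for a given $M$, the cost being the mean one-way communication
with shared randomness. We prove that it is $O(M^{1/3}(kn)^{2/3}\log k)$ for all
states and measurements. For $kn\le M\le2^n$, we use the dual problem of Montina
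and Wolf to show that some processes attain this bound up to powers of
$\log(M/n)$. For two outcomes and every $M$, we show that the largest cost is
$\min\{M^{1/3},\,2^{n/2}+\log M,\,2^n\}$ up to a factor $O(n^2)$. We also find
that the measurement of a single Pauli observable, chosen by the receiver, costs
$2^{n/2}$ up to the same factor, whereas polynomially many bits suffice for any
fixed accuracy.
\end{abstract}

\maketitle

\section{Introduction}

An exact classical simulation of $n$ transmitted qubits can require a number of
bits proportional to the dimension $N=2^n$~\cite{bct}. The proof lets the receiver
choose among $2^N$ measurements. How much of this gap survives if he has only $M$
of them? The question arises naturally from the work of Montina and
Wolf~\cite{mw}, where the simulation cost of a process with $M$ measurements is the
value of a convex problem, and every feasible point of the dual problem certifies a
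lower bound. The number of dual constraints is exponential in $M$, so numerical
work~\cite{hmw} is confined to small $M$. It is therefore useful to know how large
a bound $M$ measurements can certify.

Two general upper bounds are known for measurements with $k$ outcomes. The sender
can list an outcome for every measurement, at cost $M\log k$. Alternatively, she
can use the recent protocol of Castellano, Sekatski and Brunner~\cite{csb}, whose
mean cost is $O(N\log N)$ for any set of measurements. (If all states and
measurements are allowed and $N\ge4$, messages of bounded length do not
suffice~\cite{gsv}.) For approximate simulations the dependence on $M$ is very
mild. By a theorem of Aaronson~\cite{aar}, extended in Refs.~\cite{grw,kp},
$O(n\log n\log M)$ bits simulate $M$ two-outcome measurements to any fixed
accuracy. As far as we know, no lower bound beyond a polynomial in $n$ and $\log M$
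was known for the exact simulation of two-outcome measurements.

Here we show that the exact cost obeys a power law. Let $\C(n,M,k)$ be the largest
cost among all processes with these parameters. We prove that
\be\label{main}
\frac{M^{1/3}(kn)^{2/3}}{(\log k)^{1/3}\,[\log(M/n)]^{2/3}}
\;\lesssim\;\C(n,M,k)\;\lesssim\;M^{1/3}(kn)^{2/3}\log k ,
\ee
where $X\lesssim Y$ means $X\le cY$ with a universal constant $c$. The upper bound
always holds (Theorem~1), and the lower bound holds for $kn\le M\le2^n$
(Theorem~2). Thus, with two outcomes, a quantum saving by a factor $F$ requires of
the order of $F^3$ measurements per qubit. For two outcomes we also cover all
larger $M$, up to a factor $O(n^2)$ (Theorem~3). To this precision, the cost grows
as $M^{1/3}$ until $M=N^{3/2}$, stays at $\sqrt N$ until $M=2^{\sqrt N}$, and then
grows as $\log M$ until it reaches $N$.

We use the setting of Refs.~\cite{mpw,mw}. A C-box is a conditional probability
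$P(s|a,b)$. The input $a$ of the sender, Alice, belongs to a finite set of any
size. The receiver, Bob, has the input $b\in\{1,\dots,M\}$ and obtains
$s\in\{1,\dots,k\}$, with $k\ge2$. Let $\cal V$ be the set of distributions
$\rho(\vec s\,|a)$ of $\vec s=(s_1,\dots,s_M)$ whose $b$-th marginal is
$P(\cdot|a,b)$ for every $b$. The asymptotic communication complexity of the box
is
\be\label{defC}
\C(P)=\min_{\rho(\vec s|a)\in{\cal V}}\;\max_{\rho(a)}\,I(a;\vec s\,),
\ee
where $I$ is the mutual information. Logarithms are natural unless a base is
shown. The mean cost of a single-shot simulation lies between $\C(P)$ and
$\C(P)+O(\log[\C(P)+2])$~\cite{mpw}, so our three theorems apply to it as well.
The dual problem~\cite{mw} states that
\be\label{dualobj}
\C(P)\ge\sum_{s,a,b}\rho(a)P(s|a,b)\lambda(s,a,b)
\ee
for every distribution $\rho(a)$ and every function $\lambda$ satisfying
\be\label{dualcon}
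\sum_a\rho(a)\,e^{\sum_b\lambda(s_b,a,b)}\le1\qquad\text{for all }\vec s .
\ee
We call such a pair a feasible point, and the right-hand side of
Ineq.~(\ref{dualobj}) its value.

\head{Definition.} A C-box is quantum if $P(s|a,b)=\tr(\sigma_aE_{s|b})$ for
density operators $\sigma_a$ and POVMs $\{E_{s|b}\}_s$ on a finite-dimensional
space. The quantity $\C(n,M,k)$ is the supremum of $\C(P)$ over the quantum boxes
in dimension $N=2^n$, $n\ge1$, with $M$ measurements and $k$ outcomes.
\medskip

For upper bounds, it is convenient to rewrite Eq.~(\ref{defC}). A \emph{model} of
$P$ is a random message with law $\mu_a$, together with a rule by which Bob turns
the message and $b$ into an outcome with law $P(\cdot|a,b)$. The \emph{cost} of the
message is $\max_aD(\mu_a\|\nu)$, where $D$ is the relative entropy and $\nu$ is a
reference law of our choice, independent of $a$. The least cost of a model is
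$\C(P)$. Indeed, Bob can generate all of $\vec s$ from the message, so
$I(a;\vec s\,)$ is at most the cost. Conversely, $\vec s$ is itself a message, and
the capacity of a finite channel equals $\min_\nu\max_aD(\mu_a\|\nu)$~\cite{cover}.
The cost of several independent messages is at most the sum of their costs. If
Alice chooses among several types of message with probabilities independent of
$a$, and announces the type, the cost is at most the average cost. In particular,
$\C(P)$ is convex in $P$.

\section{Upper bound}

In this section, $P$ is a quantum box for which there is a density operator
$\bar\sigma$ with
\be\label{chi}
D(\sigma_a\|\bar\sigma)\le\chi\quad\text{for all }a,\qquad\text{where }\chi\ge1 .
\ee
For $n$ qubits, the maximally mixed state allows $\chi=n$. If the $n$ qubits are
assisted by shared entanglement of any finite dimension, we can take $\chi=2n$.
Indeed, Bob's joint state is then at most $4^n$ times the product of the maximally
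mixed state and his initial reduced state.

\head{Theorem 1.} Every quantum box satisfying condition~(\ref{chi}) has
\be
\C(P)\lesssim M^{1/3}(k\chi)^{2/3}\log k .
\ee

The proof has three steps, which we outline for $k=2$. First, Alice can describe
the outcome probabilities with typical error $\gamma$ at cost $\chi/\gamma^2$.
Second, if Bob only has to sample with that error, the fine descriptions can be
sent rarely, and the cost drops to $\chi/\gamma$. Third, the error can be removed
at the additional cost $M\gamma^2$. The cube root comes from balancing the last two
terms.

We measure errors with the distance
\be
d(p,q)=\max_s\left|\sqrt{p_s}-\sqrt{q_s}\right| .
\ee
The input $a$ is usually implicit. We write $p^{(b)}=P(\cdot|a,b)$, and simply $p$
when $b$ is fixed. The average $M^{-1}\sum_b$ is denoted by $\E_b$.

\subsection{Describing the outcome probabilities}

Alice will correct a hypothetical state held by Bob until it predicts the
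measurements well. This idea is due to Aaronson~\cite{aar}. The relative entropy
as a measure of progress appears in Ref.~\cite{kp}, and the exponential update is
standard in online learning~\cite{online}. In our version, Alice names a random
measurement among those with a large error. The price of naming it is then matched
by the progress, and no factor $\log M$ appears.

\head{Lemma 1.} For $0<\gamma\le1$, there is a message of cost at most
$7\chi\gamma^{-2}\log k$ that determines distributions $q^{(1)},\dots,q^{(M)}$ such
that, with probability one,
\be\label{tail}
\#\{b:\;d(p^{(b)},q^{(b)})>m\gamma\}\le Me^{-m^2}
\qquad\text{for all integers }m\ge1 .
\ee
\pf
We restrict all operators to the support of $\bar\sigma$, which contains the
support of every $\sigma_a$. Bob keeps a full-rank state $\tau$, initially
$\bar\sigma$, and sets $q^{(b)}_s=\tr(\tau E_{s|b})$. If Ineqs.~(\ref{tail}) hold,
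Alice ends the message. Otherwise, she takes the least $m$ for which they fail and
draws $b$ uniformly from the set on the left-hand side. She chooses an outcome $s$
attaining the distance and sends $m$, $b$, $s$ and the sign of $p^{(b)}_s-q^{(b)}_s$.

Put $E=E_{s|b}$, $x=p^{(b)}_s$ and $z=q^{(b)}_s$. Since $x\ne z$ and $\tau$ has full
rank, $0<z<1$. Bob computes $y=(\sqrt z\pm m\gamma)^2$, which lies strictly between
$z$ and $x$, and replaces $\tau$ with
\be
\tau'=Z^{-1}e^{\log\tau+tE},\qquad t=\log\frac{y(1-z)}{z(1-y)},
\ee
where $Z$ normalizes the trace. The Golden--Thompson inequality and
$0\le E\le\openone$ give $Z\le\tr(\tau e^{tE})\le1-z+ze^t=(1-z)/(1-y)$. Moreover,
$t$ and $x-y$ have the same sign. Hence
\be
D(\sigma_a\|\tau)-D(\sigma_a\|\tau')=tx-\log Z
\ge y\log\frac yz+(1-y)\log\frac{1-y}{1-z}
\ge(\sqrt y-\sqrt z)^2=m^2\gamma^2 .
\ee
The procedure therefore ends, and the sum of $m^2$ over its rounds is at most
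$\chi/\gamma^2$.

The reference law ends the message with probability $1/2$ in each round.
Otherwise, it draws $m$ with probability $2^{-m}$ and draws $b$, $s$ and the sign
uniformly. Alice's choice of $b$ has probability at most $e^{m^2}/M$. Thus, a round
adds at most $m^2+(m+2)\log2+\log k\le6m^2\log k$ to the logarithm of the likelihood
ratio. The end of the message adds $\log2\le\chi\gamma^{-2}\log k$. $\square$
\medskip

We will use two consequences of Ineqs.~(\ref{tail}), namely
\be\label{moments}
\E_b\,d(p^{(b)},q^{(b)})^{14}\lesssim\gamma^{14},\qquad
\max_bd(p^{(b)},q^{(b)})\le\gamma\,(1+\sqrt{\log M}).
\ee

\subsection{Approximate sampling}

Next, Alice chooses the precision of her description at random. This device is
known from unbiased Monte Carlo estimation~\cite{rg}, and it underlies the protocol
of Ref.~\cite{csb}, in which Bob accumulates lower bounds on the outcome
probabilities. Our descriptions are accurate only for most $b$, so Bob has no
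guaranteed lower bounds. We need a rule that is stable when a description is wrong.

\head{Lemma 2.} For $0<\gamma\le1$, there is a C-box $R$ such that
\be
\C(R)\lesssim\frac{\chi\sqrt k\log k}{\gamma},\qquad
\E_b\,d\big(P(\cdot|a,b),R(\cdot|a,b)\big)^4\lesssim\gamma^4\quad\text{for all }a .
\ee
\pf
Let $\theta_i=8^i\gamma$. Set $\eta_0=0$ and $\eta_i=\min\{1,2\sqrt k\,\theta_i\}$
for $i\ge1$, and let $J$ be the last index with $\eta_J<1$. The weights
$w_i=\eta_{i+1}-\eta_i$, $0\le i\le J$, are positive and sum to one. For each of
these indices, Alice independently generates the message of Lemma~1 with parameter
$4^i\gamma\le1$. With probability $w_i$, she sends $i$ and the messages
$i,\dots,J$. Up to a constant factor, the cost is at most
\be
\sum_{i=0}^Jw_i\,\frac{\chi\log k}{16^i\gamma^2}
\le\sum_{i\ge0}2\sqrt k\,8^{i+1}\gamma\,\frac{\chi\log k}{16^i\gamma^2}
\lesssim\frac{\chi\sqrt k\log k}{\gamma}.
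\ee

Fix $b$, and let $q^i$ be the distribution provided by the $i$-th message. Starting
from $L^{J+1}=0$, define for $i=J,\dots,0$
\be
L^i_s=\max\Big\{L^{i+1}_s,\;\big(\sqrt{q^i_s}-t_i\big)_+^2\Big\},
\ee
where $t_i\ge0$ is the least number for which $\sum_sL^i_s=1-\eta_i$. It exists by
continuity, since the sum is at least $1$ for $t_i=0$ and equals $1-\eta_{i+1}$ for
$t_i=1$. When Bob receives the messages $i,\dots,J$, he samples from the
distribution $(L^i-L^{i+1})/w_i$. Given all the generated messages, his outcome
therefore has the law $r=L^0$, that is,
\be\label{rs}
\sqrt{r_s}=\max_i\big(\sqrt{q^i_s}-t_i\big)_+ .
\ee

Put $d_i=d(q^i,q^0)$. Let $\Delta$ be the largest $d_i$ among the indices $i\ge1$
with $d_i\ge\theta_i$, and let $\Delta=0$ if there is no such index. We claim that
\be\label{stable}
d(r,q^0)\le2\Delta .
\ee
For $1\le i\le J$, we have
\be
1-2\sqrt k\,\theta_i=\sum_sL^i_s\ge\sum_s\big(q^i_s-2t_i\sqrt{q^i_s}\big)
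\ge1-2\sqrt k\,t_i ,
\ee
so that $t_i\ge\theta_i$. Equation~(\ref{rs}) now gives
$-t_0\le\sqrt{r_s}-\sqrt{q^0_s}\le\Delta$, and it remains to bound $t_0$.

Suppose that $t_0>0$. As $r$ and $q^0$ are normalized, some outcome $s$ has $r_s>0$
and $r_s\ge q^0_s$. For this outcome, the maximum in Eq.~(\ref{rs}) is attained at
an index $i\ge1$, and $\sqrt{q^i_s}-t_i\ge\sqrt{q^0_s}$. Hence
$\theta_i\le t_i\le d_i$, which implies $d_i\le\Delta$. As $w_0>0$, some outcome
$s'$ has $L^0_{s'}>L^1_{s'}\ge L^i_{s'}$. Then
$\sqrt{q^0_{s'}}-t_0>\sqrt{q^i_{s'}}-t_i$, and $t_0<d_i+t_i\le2\Delta$. This proves
Ineq.~(\ref{stable}).

The triangle inequality and the first of Ineqs.~(\ref{moments}) give
$\E_bd_i^{14}\lesssim(4^i\gamma)^{14}$. Thus,
\be
\E_b\Delta^4\le\sum_{i=1}^J\theta_i^{-10}\,\E_bd_i^{14}
\lesssim\gamma^4\sum_{i\ge1}4^{-i}.
\ee
Since $d(p,r)\le d(p,q^0)+2\Delta$, we obtain $\E_bd(p,r)^4\lesssim\gamma^4$. The
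box $R$ is the average of $r$ over the generated messages. It satisfies the same
bound because $d(p,r)^4$ is convex in $r$. $\square$

\subsection{Removing the error}

If Alice simply reported which outcomes must be changed, she would have to report
about $M\gamma$ of them. Instead, she runs the approximate simulation twice and
tells Bob, for every $b$, which of the two outcomes to use. Her instructions are
almost fair coins, so they carry only about $M\gamma^2$ information. A choice
between two samples is a known way of tilting a distribution, see for example
Ref.~\cite{thinning}. The following lemma also allows vanishing probabilities, and
it does not use quantum theory. Let $h(p,r)^2=\sum_s(\sqrt{p_s}-\sqrt{r_s})^2$.

\head{Lemma 3.} Let $P$ and $R$ be any C-boxes with the same inputs and outcomes,
and let $\delta>0$. If $\E_b\,h\big(P(\cdot|a,b),R(\cdot|a,b)\big)^4\le\delta^2$ for
all $a$, then
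\be
\C(P)\le2\,\C(R)+c\,M\delta\log k
\ee
with a universal constant $c$.
\pf
As $\C(P)\le M\log k$, we may assume $\delta\le1/2$. Alice sends two independent
sequences $\vec s$ and $\vec s\,'$ drawn from an optimal distribution for $R$. For
each $b$ she adds an instruction, which either points to one of the candidates
$s_b,s_b'$ or dictates an outcome. The instructions are independent given $a$ and
the two sequences. Their reference law is a product, in which each of the two
pointers has probability $(1-\delta)/2$ and each dictated outcome has probability
$\delta/k$.

Fix $a$ and $b$. Let $p$ and $r$ be the two outcome distributions, and let
$h=h(p,r)$. The candidates $s,s'$ are independent samples from $r$. By the chain
rule and $\E_bh^2\le\delta$, it suffices to find an instruction that produces the
law $p$ and whose relative entropy, averaged over the candidates, is
\be\label{target}
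\lesssim h^2\log k+h^4/\delta+\delta .
\ee
If $h>1/20$, Alice dictates a sample from $p$. This costs at most
$\log(k/\delta)\le\log k+1/\delta$, in agreement with~(\ref{target}).

Let $h\le1/20$. Define $G=\{s:\;r_s>0,\;|p_s-r_s|\le r_s/4\}$, and let $\alpha$ and
$\beta$ be the probabilities of the complement of $G$ under $r$ and $p$,
respectively. Outside $G$ we have
$|\sqrt{p_s}-\sqrt{r_s}|\ge\frac1{10}\max\{\sqrt{p_s},\sqrt{r_s}\}$. Hence
$\alpha,\beta\le100h^2\le1/4$. Put
\be
\kappa=\frac{1+\alpha}{1-\beta}\le2,\qquad v_s=\frac{p_s}{r_s}\quad(s\in G).
\ee
If neither candidate is in $G$, Alice dictates a sample from $p$. Otherwise, with
probability $\beta$ she dictates a sample from $p$ conditioned on the complement of
$G$, and with probability $1-\beta$ she points to a candidate in $G$. When both
candidates are in $G$, her pointer selects $s$ with probability
$[1+\kappa(v_s-v_{s'})]/2$, which lies in $[0,1]$.

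An outcome $s\notin G$ occurs with probability $\alpha^2p_s+(1-\alpha^2)p_s=p_s$. An
outcome $s\in G$ occurs with probability
\begin{align}
&\alpha^2p_s+(1-\beta)\Big\{2\alpha r_s+\sum_{s'\in G}r_sr_{s'}
[1+\kappa(v_s-v_{s'})]\Big\}\nonumber\\
&\qquad=\alpha^2p_s+(1-\beta)\Big\{[1+\alpha-\kappa(1-\beta)]\,r_s
+\kappa(1-\alpha)\,p_s\Big\}=p_s .
\end{align}
Thus, the simulation is exact.

The event that neither candidate is in $G$ contributes at most
$\alpha^2\log(k/\delta)\le\alpha\log k+\alpha^2/\delta$ to the cost. In the other
cases, the decision whether to dictate contributes at most
$(\beta-\delta)^2/[\delta(1-\delta)]\le2(\beta^2/\delta+\delta)$, and the dictated
outcome at most $\beta\log k$. A coin with probability $(1+x)/2$ has relative
entropy at most $x^2$ with respect to a fair coin. Therefore, the pointer
contributes at most
\be
2\alpha\log2+\kappa^2\sum_{s,s'\in G}r_sr_{s'}(v_s-v_{s'})^2
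\le2\alpha\log2+16\sum_{s\in G}\frac{(p_s-r_s)^2}{r_s}\lesssim h^2,
\ee
because $(p_s-r_s)^2/r_s\le5(\sqrt{p_s}-\sqrt{r_s})^2$ on $G$. The sum of these
contributions satisfies~(\ref{target}). $\square$

\medskip\noindent{\it Proof of Theorem 1.}
If $M\le k\chi$, the claim follows from $\C(P)\le M\log k$. Otherwise, we apply
Lemma~3 to the box of Lemma~2. Since $h^2\le kd^2$, we can take
$\delta\lesssim k\gamma^2$, and we get
\be
\C(P)\lesssim\left(\frac{\chi\sqrt k}{\gamma}+Mk\gamma^2\right)\log k .
\ee
The choice $\gamma^3=\chi/(M\sqrt k)\le1$ gives the theorem. $\square$

\section{Application of duality: lower bounds}

In Ref.~\cite{mw}, the function $\lambda$ was taken affine in the Born probability.
For the rank-$1$ tests studied there, the resulting bound saturates at about $7$
bits. We show that the same choice gives nearly optimal bounds when all the
projectors of a measurement have equal rank.

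\subsection{A feasible point}

Let $|\psi\rangle$ be uniformly distributed on the unit sphere in dimension $N_0$.
If $H$ is Hermitian and traceless, and $x$ is real with $|x|\,\|H\|\le N_0/2$, then
\be\label{mgf}
\E\,e^{x\langle\psi|H|\psi\rangle}\le e^{x^2\tr H^2/N_0^2}.
\ee
To check this standard estimate, write a standard complex Gaussian vector as
$|g\rangle=\|g\|\,|\psi\rangle$. Its norm is independent of $\psi$, and
$\E\|g\|^2=N_0$. By Jensen's inequality, the left-hand side is at most
$\E\,e^{x\langle g|H|g\rangle/N_0}=\det(\openone-xH/N_0)^{-1}$. It remains to use
$-\log(1-y)\le y+y^2$ for $|y|\le1/2$.

Consider $M_0$ projective measurements, each made of $k$ projectors $\Pi_{s|b}$ of
rank $N_0/k$. We define
\be
F_{s|b}=\Pi_{s|b}-\openone/k,\qquad H_{\vec s}=\sum_{b=1}^{M_0}F_{s_b|b}.
\ee

\head{Lemma 4.} Suppose that $\tr H_{\vec s}^2\le AM_0N_0/k$ and
$\|H_{\vec s}\|\le B$ for every $\vec s$. Then, for a suitable finite set of pure
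states, the dual problem has a feasible point of value at least
\be
\frac{M_0\,x}{5N_0},\qquad\text{where }
x=\min\left\{\frac{k}{8A},\frac{N_0}{2B}\right\}.
\ee
\pf
We first use the uniform distribution of states, and we set
\be
\lambda(s,\psi,b)=x\langle\psi|F_{s|b}|\psi\rangle-\frac{Ax^2}{kN_0}.
\ee
The constraints~(\ref{dualcon}) follow from Ineq.~(\ref{mgf}) with $H=H_{\vec s}$.
Since $\sum_sF_{s|b}=0$ and $\tr F_{s|b}=0$, we have
\be
\E\sum_sP(s|\psi,b)\langle\psi|F_{s|b}|\psi\rangle
=\sum_s\frac{\tr F_{s|b}^2}{N_0(N_0+1)}=\frac{1-1/k}{N_0+1}\ge\frac1{3N_0}.
\ee
The value is thus at least $(1/3-1/8)M_0x/N_0$. The value and the constraints are
integrals of finitely many continuous functions on the sphere. By Carath\'eodory's
theorem, some finitely supported distribution gives the same integrals. $\square$

\head{Corollary 1.} Let Bob choose one of the $4^n-1$ nontrivial Pauli observables
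of $n$ qubits and output its value $\pm1$. For a suitable finite set of states,
$\C(P)\gtrsim2^{n/2}$.
\pf
Here $k=2$, $N_0=N$ and $M_0=N^2-1$. The Pauli operators are orthogonal, so
$\tr H_{\vec s}^2=M_0N/4$. Lemma~4 applies with $A=1/2$ and $B=\sqrt{M_0N}/2$, for
which $x\ge\frac12\sqrt{N/M_0}$. $\square$
\medskip

By contrast, Lemma~1 describes all these probabilities within any fixed error at
cost $O(n^2)$. Thus, Aaronson's theorem has no counterpart for exact simulations,
even with polynomial losses.

\subsection{Optimality of the exponents}

The Pauli observables give the growth $M^{1/4}$. The exponent $1/3$ is reached with
fewer, random measurements. Let $K=k\lceil\log_2k\rceil$.

\head{Lemma 5.} For every integer $M_0\ge K$, there is a quantum box with $M_0$
measurements and $k$ outcomes, in dimension at most $M_0^{2/3}K^{1/3}$, whose dual
problem has a feasible point of value $\gtrsim k\,(M_0/K)^{1/3}$.
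\pf
Let $N_0$ be the largest multiple of $k$ not exceeding $M_0^{2/3}K^{1/3}$, and let
$\Gamma=M_0K/k$. Then
\be\label{sizes}
2\le K\le N_0\le M_0\le\Gamma,\qquad N_0\ge\tfrac12M_0^{2/3}K^{1/3},\qquad
N_0^2\ge k\Gamma/4,\qquad k^{M_0}\le e^\Gamma .
\ee
We rotate a fixed measurement with projectors of rank $N_0/k$ by $M_0$ independent
Haar-distributed unitaries, and we verify the hypotheses of Lemma~4.

For fixed $\vec s$, the terms of $H_{\vec s}$ are independent and have mean zero, so
$\E\tr H_{\vec s}^2\le M_0N_0/k$. We use the following concentration
inequality~\cite{meckes}. If a function of independent Haar unitaries in dimension
$N_0$ is $L$-Lipschitz for the $\ell_2$ sum of the Hilbert--Schmidt distances, it
exceeds its mean by $t$ with probability at most $e^{-N_0t^2/(12L^2)}$. The function
$(\tr H_{\vec s}^2)^{1/2}$ has $L=2\sqrt{M_0}$. For $t=24\sqrt{M_0N_0/k}$, the
probability is at most $e^{-12N_0^2/k}\le e^{-3\Gamma}$. Hence, the first hypothesis
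holds for all $\vec s$ with $A=625$, except with probability $e^{-2\Gamma}$.

Now fix also a unit vector $|\phi\rangle$, and let $y=\sqrt{N_0K}/2\le N_0/2$.
Applying Ineq.~(\ref{mgf}) to each of the independent terms
$\langle\phi|F_{s_b|b}|\phi\rangle$, we get
$\E\,e^{\pm y\langle\phi|H_{\vec s}|\phi\rangle}\le e^{\Gamma/4}$. Thus,
$|\langle\phi|H_{\vec s}|\phi\rangle|$ exceeds $9\Gamma/y$ with probability at most
$2e^{-8\Gamma}$. The unit sphere has a $1/4$-net with at most
$9^{2N_0}\le e^{5\Gamma}$ points, and $\|H_{\vec s}\|$ is at most twice the maximum
of $|\langle\phi|H_{\vec s}|\phi\rangle|$ on the net. Except with probability
$2e^{-2\Gamma}$, we therefore have, for all $\vec s$,
\be
\|H_{\vec s}\|\le\frac{18\Gamma}{y}=\frac{36M_0\sqrt K}{k\sqrt{N_0}}
\le\frac{102N_0}{k}.
\ee
As $3e^{-2\Gamma}<1$, some choice of the unitaries satisfies both hypotheses.
Lemma~4 applies with $x=k/5000$ and gives a value
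$\gtrsim M_0k/N_0\ge k(M_0/K)^{1/3}$. $\square$

\head{Theorem 2.} If $kn\le M\le2^n$, then
\be
\C(n,M,k)\gtrsim\frac{M^{1/3}(kn)^{2/3}}{(\log k)^{1/3}\,[\log(M/n)]^{2/3}}.
\ee
\pf
We form $t=\lfloor n/\ell\rfloor$ blocks of
$\ell=\min\{n,\lceil4\log_2(M/n)\rceil\}$ qubits and assign
$M_0=\lfloor M/t\rfloor$ measurements to each block. Then $M_0\ge k\ell\ge K$.
Moreover, $M_0\le2^\ell$. For $\ell=n$, this is the hypothesis $M\le2^n$. Otherwise
$\ell\ge4$, and $M_0\le2\ell M/n\le2\ell\,2^{\ell/4}\le2^\ell$. Thus, the box of
Lemma~5 fits in one block.

Alice prepares one of its states in each block, and Bob chooses a block and one of
its measurements. We take the product distribution of states and use, for each
block, the function $\lambda$ of Lemma~5. Any remaining settings of Bob get
$\lambda=0$. The left-hand side of Ineq.~(\ref{dualcon}) factorizes over the
blocks, and the values add. Hence
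\be
\C(n,M,k)\gtrsim tk\,(M_0/K)^{1/3}\gtrsim t^{2/3}M^{1/3}k^{2/3}(\log k)^{-1/3}.
\ee
Finally, $t\gtrsim n/\log(M/n)$. $\square$

\section{Large sets of two-outcome measurements}

At fixed $n$, the cube-root growth must eventually stop. For two outcomes, it stops
near $\sqrt N$, far below the cost of the unrestricted channel.

\head{Theorem 3.} For all $n,M\ge1$, with $N=2^n$,
\be
\Phi\lesssim\C(n,M,2)\lesssim n^2\,\Phi,\qquad\text{where }
\Phi=\min\{M^{1/3},\;\sqrt N+\log M,\;N\}.
\ee

A message of size about $\sqrt N$ is known to suffice for estimating an outcome
probability to fixed accuracy~\cite{raz,gs}. We use a Gaussian version of these
estimates. Their additive errors are harmful when an outcome is nearly impossible,
so Alice first uses Lemma~1 to tell Bob the order of magnitude of the probability.
This is the only step whose cost depends on $M$.

\head{Lemma 6.} Let $P$ be a quantum box with pure states of $n$ qubits and $k=2$.
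There is a C-box $R$ with $\C(R)\lesssim n^2(\sqrt N+\log M)$ such that, for all
$s,a,b$,
\be\label{dominate}
R(s|a,b)\le(1+3/N)\,P(s|a,b),\qquad
R(s|a,b)=0\ \text{ if }\ P(s|a,b)<(100N)^{-2}.
\ee
\pf
Let $\epsilon_j=2^{-j}/100$ for $0\le j\le n$. By Lemma~1 and the second of
Ineqs.~(\ref{moments}), a message of cost $\lesssim n(1+\log M)\epsilon_j^{-2}$
describes every $p^{(b)}$ within distance $\epsilon_j$. Alice independently
generates one such description for each $j$. Set $w_j=40\epsilon_j^2$ for $j\ge1$
and $w_0=1-\sum_{j\ge1}w_j>0.99$, so that $w_j\le10^4\epsilon_j^2$ for all $j$. With
probability $w_j$, she sends $j$, the descriptions $0,\dots,j$, and the vector
\be
|\xi\rangle=\sqrt{\Lambda_j}\,|\psi\rangle+|g\rangle,\qquad
\Lambda_j=c_0\,n\sqrt N/\epsilon_j^2 .
\ee
Here $|\psi\rangle$ is her state, $|g\rangle$ is an independent standard complex
Gaussian vector, and $c_0$ is a large universal constant. The relative entropy of
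the law of $\xi$ with respect to that of $g$ is $\Lambda_j$. After weighting by
$w_j$, each of the $n+1$ branches costs $\lesssim n(\sqrt N+\log M)$, as required.

Fix $b$ and the descriptions. Call \emph{rare} the outcome that is less likely
according to description $0$, with ties broken in a fixed way. Let $E$ be its
effect and $x=\langle\psi|E|\psi\rangle$, so that $x\le(2^{-1/2}+0.01)^2<0.52$. Let
$z_j$ be the estimate of $\sqrt x$ provided by description $j$, and let $j(b)$ be
the first index with $z_j\ge2\epsilon_j$. If there is no such index, then
$x<9\epsilon_n^2\le1/N$. Otherwise, for $j=j(b)$,
\be\label{window}
\epsilon_j^2\le x\le w_j-\epsilon_j^2 .
\ee
Indeed, $\sqrt x\ge\epsilon_j$, and for $j\ge1$ the minimality of $j$ gives
$\sqrt x<3\epsilon_{j-1}=6\epsilon_j$.

In branch $j$, Bob can tell whether $j=j(b)$. If not, he outputs the other outcome.
If so, he computes
\be
\hat x=\frac{\langle\xi|E|\xi\rangle-\tr E}{\Lambda_j},
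\ee
replaces it with the nearest point $\tilde x$ of $[0,w_j]$, and outputs the rare
outcome with probability $\tilde x/w_j$. The overall probability of the rare
outcome is thus $\E\tilde x$ if $j(b)$ exists, and zero otherwise.

For $j=j(b)$, the variable $Y=\hat x-x$ has mean zero and satisfies
\be
\E Y^2=\frac{2\langle\psi|E^2|\psi\rangle}{\Lambda_j}+\frac{\tr E^2}{\Lambda_j^2}
\le\frac{2x}{\Lambda_j}+\frac{N}{\Lambda_j^2}\le\frac{\epsilon_j^4}{4n^2}
\ee
if $c_0$ is large enough, since $x\le10^4\epsilon_j^2$ and $n\le2\sqrt N$. A
polynomial of degree at most two in Gaussian variables obeys the hypercontractive
inequality $\|Y\|_m\le(m-1)\|Y\|_2$ for $m\ge2$~\cite{janson}. Hence
$\|Y\|_{n+1}\le\epsilon_j^2/2$. By Ineqs.~(\ref{window}), $\tilde x$ differs from
$\hat x$ only if $|Y|>\epsilon_j^2$, and then by at most $|Y|$. It follows that
\be
|\E\tilde x-x|\le\epsilon_j^{-2n}\,\E|Y|^{n+1}\le\epsilon_j^2/N\le x/N .
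\ee
In all cases, the rare outcome has probability at most $(1+1/N)x$, and the other
outcome has probability at most $1-x+1/N\le(1+3/N)(1-x)$. An outcome whose true
probability is below $\epsilon_n^2=(100N)^{-2}$ must be the rare one. In that case
$j(b)$ does not exist, and the outcome never occurs. Averaging over the
descriptions gives conditions~(\ref{dominate}). $\square$

\medskip\noindent{\it Proof of Theorem 3.}
We begin with the upper bound. The term $M^{1/3}$ is covered by Theorem~1. For the
other two terms, we may assume that the states are pure, since Alice can sample an
eigenvector of her state and the relative entropy is convex.

Let $\zeta=(100N)^{-2}/(4N)$. Regard $\mathbb C^N$ as $\mathbb R^{2N}$, and take
nested partitions into dyadic cubes such that the cubes of level $i\ge0$ have
diameter between $2^{-i-1}\zeta$ and $2^{-i}\zeta$. A cube of level $i$ that meets
the unit sphere can be named at cost $\lesssim N(n+i)$. In each cube of level $0$
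that contains some of Alice's states, fix one of them as a representative. If $\phi$
represents $\psi$, their outcome probabilities differ by at most $2\zeta$.
Conditions~(\ref{dominate}) then give
\be
P(s|\psi,b)\ge\frac{1-1/(2N)}{1+3/N}\,R(s|\phi,b)\ge(1-4/N)\,R(s|\phi,b).
\ee
For $w=\min\{1,4/N\}$, and also for $w=1$, the equation
\be\label{split}
P(s|\psi,b)=(1-w)R(s|\phi,b)+w\,T(s|\psi,b)
\ee
therefore defines a C-box $T$.

We simulate $T$ by the successive refinement of Ref.~\cite{csb}. On a cube of level
$i$, the probability $T(1|\psi,b)$ varies by at most $2^{1-i}\zeta/w\le2^{-i}$. For
each $b$, we can thus assign to every such cube an interval $[u_i,u_i+2^{-i}]$ that
contains these probabilities and lies in the interval of the parent cube, starting
with $u_0=0$. Alice names her cube of level $i\ge1$ with probability $2^{-i}$, and
Bob outputs $1$ with probability $2^i(u_i-u_{i-1})\in[0,1]$. The total probability
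is $\lim_iu_i=T(1|\psi,b)$, and the cost is $\lesssim nN$. For $w=1$, this gives
$\C(P)\lesssim nN$. For $w=\min\{1,4/N\}$, Eq.~(\ref{split}), convexity and Lemma~6
give
\be
\C(P)\le\C(R)+w\,\C(T)\lesssim n^2(\sqrt N+\log M).
\ee

We turn to the lower bound. The function $\C(n,M,2)$ is nondecreasing in $M$. It is
at least $\log2$, as Alice can send a classical bit. For $M\ge2$, Lemma~5 with
$k=K=2$ and $M_0=\min\{M,\lfloor N^{3/2}/\sqrt2\rfloor\}$ gives
\be\label{low1}
\C(n,M,2)\gtrsim\min\{M^{1/3},\sqrt N\}.
\ee

The remaining bound is the argument of Ref.~\cite{bct}, restricted to a subspace.
Let $\ell$ be a positive multiple of $4$ not exceeding $\min\{\log_2M,N\}$. Take
$a,b\in\{\pm1\}^\ell$ and $P(1|a,b)=(a\cdot b/\ell)^2$. This is a quantum box in
dimension $\ell$. Two orthogonal inputs $a,a'$ cannot generate the same sequence
$\vec s$, because they force different outcomes for $b=a$. By the Frankl--R\"odl
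theorem~\cite{fr}, a subset of $\{\pm1\}^\ell$ without orthogonal pairs has density
at most $e^{-c\ell}$, with a universal $c>0$. For uniform $a$, we get
$I(a;\vec s\,)\ge c\ell$. Taking $\ell$ as large as possible, or using the bound
$\log2$ if no $\ell$ exists, we obtain
\be\label{low2}
\C(n,M,2)\gtrsim\min\{\log M,N\}.
\ee
The sum of the right-hand sides of Ineqs.~(\ref{low1}) and~(\ref{low2}) is at least
$\Phi$. $\square$
\medskip

In particular, Corollary~1 is tight up to a factor $O(n^2)$. Theorem~3 also bears on
the lower bound $n2^{n-1}$ conjectured in Ref.~\cite{mw} for rank-$1$ tests. It does
not decide that conjecture. However, it shows that, for large $n$, any two-outcome
box of cost at least $N$ has $\log M\gtrsim N/n^2$. A finite instance of the dual
problem that certifies such a cost must have a number of constraints doubly
exponential in $N/n^2$.

\section{Conclusion}

We have shown that a quantum process with $n$ qubits and $M$ measurements with $k$
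outcomes can be simulated exactly at cost $O(M^{1/3}(kn)^{2/3}\log k)$, also in the
presence of shared finite-dimensional entanglement. For $kn\le M\le2^n$, an affine
feasible point of the dual problem matches this bound up to powers of $\log(M/n)$.
For two outcomes, we have determined the largest cost for every $M$ up to a factor
$O(n^2)$. Two different mechanisms produce the lower bounds. Up to $\sqrt N$, the
cost comes from reproducing many small biases without error, and $N^{3/2}$
measurements are enough. The bound of order $N$ comes from impossible outcomes, and
no process reaches it with fewer than $e^{\Omega(N/n^2)}$ two-outcome measurements.

Two questions remain open. For $k=2$, the two sides of Ineqs.~(\ref{main}) differ by
the factor $[\log(M/n)]^{2/3}$, and we do not know whether either is sharp. For
$k>2$, we have not determined the cost beyond $M=2^n$.

\end{document}
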